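# Testing Random Utility under the Endogenous Context-Dependent Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

In the endogenous context-dependent multinomial logit model (Context-MNL) of Bai, El Housni, Rusmevichientong, and Topaloglu, a parameter $\alpha>-1$ makes the utility of every product depend on the offered assortment. We ask when this dependence can be seen in choices, in the sense that no population of customers with assortment-independent utilities behaves in the same way. With $n$ products, such a population exists for all product values if and only if $\alpha\ge-2/n$. We then measure the effect beyond this threshold. As $\alpha\uparrow0$ with $n|\alpha|\to\infty$, the largest distance of the model from random utility, over all product values, is $\exp(-(\pi+o(1))/|\alpha|)$. In the same limit, and for the product values most favorable to the tester, $\exp((2\pi+o(1))/|\alpha|)$ customers are necessary and sufficient to reject random utility, even with adaptively chosen assortments. The upper bound on the distance and the lower bound on the number of customers hold for any number of products. By comparison, $O(\alpha^{-2})$ customers suffice to reject the standard multinomial logit model.

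## 1. Introduction

When sales data contradict the standard multinomial logit model, there are two common explanations. Customers may have fixed preferences whose distribution is not of the logit form. Alternatively, the assortment may change their preferences. Under the first explanation, a firm can keep using the methods developed for random utility models. Under the second, it needs a different kind of model.

Bai et al. (2023) propose a one-parameter model of the second kind. In their Context-MNL model, the utility of each offered product is reduced by $\alpha$ times the expected maximum utility of the assortment, so utilities are determined by a fixed point. They develop algorithms for estimation, assortment optimization, and pricing, and they reject the hypothesis $\alpha=0$ on hotel booking data.

Rejecting $\alpha=0$ does not separate the two explanations. Moreover, adding a product never raises the probability of another option under this model, so the most familiar evidence of a context effect never appears. We therefore ask whether the model can be distinguished from a population with fixed preferences at all, and how many products and customers this takes.

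### 1.1 Main Contributions

**An Exact Threshold:** With $n$ products, the Context-MNL model is a random utility model for all product values if and only if $\alpha\ge-2/n$ (Theorem 3.1). Every negative context effect is therefore observable, and the smallest catalog that can reveal it has exactly $\lfloor 2/|\alpha|\rfloor+1$ products.

**The Size of the Observable Effect:** As $\alpha\uparrow0$, one random utility model reproduces every purchase probability within relative error $\exp(-(\pi-o(1))/|\alpha|)$. It does so simultaneously for all catalogs, assortments, and product values (Theorem 5.1). The constant $\pi$ cannot be improved when $n|\alpha|\to\infty$, even if we allow absolute error and tailor the random utility model to the catalog (Theorem 4.1).

**The Cost of Detecting the Effect:** As $\alpha\uparrow0$, every test of random utility needs $\exp((2\pi-o(1))/|\alpha|)$ customers to detect the effect. We give two nonadaptive tests that attain this exponent for suitable product values (Theorem 6.1). The first uses identical products and needs only $n|\alpha|\to\infty$. The second offers only pairs of products but uses an exponentially large catalog. Both record only whether a purchase occurs.

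The constant $\pi$ has the following origin. We write the model as a signed mixture of random utility models, whose mixing density first turns negative near $2/|\alpha|$. The negative part can be moved into the positive region, except for its components of frequency above $2/|\alpha|$ in a Bessel expansion. A component of frequency $\sigma$ reaches the choice probabilities attenuated by $e^{-\pi\sigma/2}$.

### 1.2 Literature Review

The first related literature characterizes and tests random utility. Block and Marschak (1960) give necessary inequalities, and Falmagne (1978) proves that they are sufficient. Kitamura and Stoye (2018) develop a statistical test. Jagabathula and Rusmevichientong (2019) compute the distance between sales data and the best random utility model. Börsch-Supan (1990) studies when the nested logit model is compatible with utility maximization. Feng et al. (2015) describe additive random utility through the signs of derivatives of a welfare function. These papers give general criteria or treat other models. To our knowledge, neither the threshold nor the distance has been determined for the Context-MNL model.

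The second literature concerns multiply monotone functions. The no-purchase probability in the Context-MNL model is Lambert's generalized binomial series (Graham et al. 1994). For $\alpha\ge0$, its coefficients are, up to sign, the moments of a Fuss–Catalan distribution (Młotkowski 2010, Liu and Pego 2016). The function is then completely monotone, so this part of Theorem 3.1 follows easily from known facts. Our concern is $\alpha<0$. The noise distributions we use are those underlying Archimedean copulas (Marshall and Olkin 1988, McNeil and Nešlehová 2009). We prove positivity by factoring moments of Gamma type, a method surveyed by Janson (2010).

Our asymptotic analysis uses the generalized Bessel function of Wright (1935) and the Kontorovich–Lebedev transform (Yakubovich 1996). The exponential attenuation of high frequencies by the Laplace transform is well known in numerical inversion (McWhirter and Pike 1978). Testing for a positive Laplace representation with squares is also classical (Widder 1941). The difficulty here is to combine attenuation with a positivity constraint and obtain matching bounds.

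**Organization:** Section 2 defines the model and the quantities of interest. Section 3 proves the threshold. Section 4 states the asymptotic result, which is proved in Sections 5 and 6. Section 7 concludes.

## 2. Model

The products are $\mathcal N=\{1,\dots,n\}$, and $0$ is the no-purchase option. The Context-MNL model has parameters $\alpha>-1$ and $\boldsymbol\mu\in\mathbb R^n$. When $S\subseteq\mathcal N$ is offered, the utilities satisfy
$$\mathsf{Util}_i(S)=\mu_i-\alpha\,\mathbb E\Big[\max_{\ell\in S\cup\{0\}}\mathsf{Util}_\ell(S)\Big]+\epsilon_i\quad(i\in S),\qquad \mathsf{Util}_0=\epsilon_0,$$
where the noises are independent, mean-zero Gumbel variables of unit scale.

Write $t=1+\alpha$, $u_i=e^{\mu_i}$, and $u(S)=\sum_{i\in S}u_i$. By Theorem 2.2 of Bai et al. (2023), product $i\in S$ is chosen with probability $v_i/(1+\sum_{\ell\in S}v_\ell)$, where $v_i=u_i(1+\sum_{\ell\in S}v_\ell)^{-\alpha}$. For $y\ge0$, let $p(y)\in(0,1]$ solve
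$$1-p(y)=y\,p(y)^t. \tag{1}$$
Summing the equations for the $v_i$ shows that the choice probabilities are
$$\phi_0(S)=p(u(S)),\qquad \phi_i(S)=\frac{u_i}{u(S)}\big(1-p(u(S))\big)\quad(i\in S). \tag{2}$$
The function $p$ is analytic near $[0,\infty)$ by the implicit function theorem. Lambert's series (Graham et al. 1994, Section 5.4) gives
$$(-1)^kp^{(k)}(0)=\frac{\Gamma(1+tk)}{\Gamma(2+\alpha k)},\qquad k=0,1,2,\dots \tag{3}$$

A *random utility model* is a random vector $(U_0,\dots,U_n)$ without ties whose distribution does not depend on the assortment. Arbitrary dependence among its coordinates is allowed. We write $\psi_i(S)$ for the probability that $i$ has the largest utility in $S\cup\{0\}$. With $B_i=\mathbb 1\{U_i<U_0\}$, we have
$$\psi_0(S)=\mathbb E\prod_{i\in S}B_i. \tag{4}$$

**Distance from Random Utility:** The largest observable context effect with $n$ products is
$$D_n(\alpha)=\sup_{\boldsymbol\mu\in\mathbb R^n}\ \min_{\psi}\ \max_{S\subseteq\mathcal N}\ \frac12\sum_{i\in S\cup\{0\}}|\phi_i(S)-\psi_i(S)|,$$
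where $\psi$ ranges over random utility models.

**Number of Customers:** A *test* offers assortments to $T$ independent customers, possibly at random and adaptively. It observes their choices and then accepts or rejects. It *detects* $(\alpha,\boldsymbol\mu)$ if it rejects with probability at least $2/3$ under that Context-MNL model, and with probability at most $1/3$ under every random utility model. Let $T_n(\alpha)$ be the least $T$ for which some test detects $(\alpha,\boldsymbol\mu)$ for some $\boldsymbol\mu\in\mathbb R^n$, with $T_n(\alpha)=\infty$ if there is none. The tester thus knows $\alpha$ and may select the product values.

## 3. Exact Representation

The following theorem determines when the context effect is completely unobservable.

**Theorem 3.1 (Threshold for Random Utility)** *For $n\ge1$ and $\alpha>-1$, the following are equivalent.*

(a) *$\alpha\ge-2/n$.*

(b) *There is a positive random vector $(X_1,\dots,X_n)$, not depending on $\boldsymbol\mu$, such that the utilities $U_0=0$ and $U_i=\mu_i-\log X_i$ give the probabilities (2) for all $\boldsymbol\mu$ and $S$.*

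(c) *For every $\boldsymbol\mu\in\mathbb R^n$, some random utility model gives the probabilities (2).*

For example, Bai et al. (2023) prove that assortment optimization is NP-hard at $\alpha=-1/2$. In that case,
$$p(y)=1-y+\frac{y^2}2-\frac{y^3}8+\frac{y^5}{128}+\cdots.$$
The signs stop alternating at the fifth power. Five products can reveal the context effect, whereas four cannot, even if their values are varied through prices.

The proof rests on the fact that the signs in (3) persist on the whole half-line up to the threshold.

**Lemma 3.2 (Alternating Derivatives)** *If $\alpha>-1$ and the integer $k\ge0$ satisfies $2+\alpha k\ge0$, then $(-1)^kp^{(k)}(y)\ge0$ for all $y\ge0$.*

*Proof:* Equation (1) gives $p\le y^{-1/t}$ and $yp'=-p(1-p)/(t-\alpha p)$. The denominator lies between $t$ and $1$. By induction, $(y\,d/dy)^jp$ is $p$ times a rational function of $p$ that is bounded on $[0,1]$. Hence $y^jp^{(j)}(y)=O(y^{-1/t})$ at infinity for every $j$.

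Let $0<\operatorname{Re}s<1/t$. Integrating by parts and substituting $q=p(y)$ gives
$$\int_0^\infty y^{s-1}p(y)\,dy=\frac1s\int_0^1(1-q)^sq^{-ts}\,dq=\frac{\Gamma(s)\Gamma(1-ts)}{\Gamma(2-\alpha s)}.$$
After $k$ more integrations by parts, we obtain
$$\int_0^\infty y^{s+k-1}(-1)^kp^{(k)}(y)\,dy=\frac{\Gamma(s+k)\Gamma(1-ts)}{\Gamma(2-\alpha s)}. \tag{5}$$

Call a function on this strip a *moment function* if it is an absolutely convergent integral $\int x^s\nu(dx)$ for a nonnegative measure $\nu$ on $(0,\infty)$. Products of moment functions are moment functions, by multiplicative convolution. By uniqueness of the Mellin transform, it suffices to show that (5) is a moment function.

Euler's integral shows that $\Gamma(s+k)$ and $\Gamma(1-ts)$ are moment functions. We also use the Mittag-Leffler distribution: for $0\le\beta<1$, there is a positive random variable $M_\beta$ with $\mathbb E M_\beta^r=\Gamma(1+r)/\Gamma(1+\beta r)$ whenever $\operatorname{Re}r>-1$ (see Janson 2010).

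If $\alpha<0$, put $a=-\alpha$ and $b=2-ak\ge0$. The right side of (5) equals
$$a\cdot\frac{\Gamma(1+s+k)}{\Gamma(1+a(s+k))}\cdot\frac{\Gamma(a(s+k))}{\Gamma(b+a(s+k))}\cdot\Gamma(1-ts).$$
The first fraction is $\mathbb EM_a^{s+k}$. The second equals $1$ if $b=0$, and equals $\Gamma(b)^{-1}\int_0^1v^{a(s+k)-1}(1-v)^{b-1}dv$ if $b>0$. Each factor is therefore a moment function.

If $\alpha\ge0$, the right side of (5) is $\Gamma(s+k)\cdot\mathbb EM_{\alpha/t}^{-ts}\cdot\int_0^1v^{-\alpha s}dv$, which is again a moment function. ∎

*Proof of Theorem 3.1:* Assume (a). By Lemma 3.2, the function $(-1)^np^{(n)}(x_1+\dots+x_n)$ is nonnegative on $(0,\infty)^n$. Its integral over $\{x_i>y_i\text{ for all }i\}$ is $p(y_1+\dots+y_n)$. Because $p(0)=1$, it is a probability density. Let $(X_1,\dots,X_n)$ have this density.

Product $i$ is chosen from $S$ exactly when $X_i<u_i$ and $X_j>u_jX_i/u_i$ for all $j\in S\setminus\{i\}$. This event has probability
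$$\int_0^{u_i}-p'\big(x\,u(S)/u_i\big)\,dx=\frac{u_i}{u(S)}\big(1-p(u(S))\big).$$
Thus (b) holds, and (b) implies (c).

Suppose that (a) fails. Then $k=\lfloor2/|\alpha|\rfloor+1\le n$ and $-1<2+\alpha k<0$, so (3) is negative. Give the first $k$ products the common weight $h$. Under a random utility model that matches (2), Equation (4) gives
$$\mathbb E\prod_{i=1}^k(1-B_i)=\sum_{j=0}^k(-1)^j\binom kjp(jh)=h^k\big[(-1)^kp^{(k)}(0)+O(h)\big].$$
The right side is negative for small $h$, while the left side is a probability. Hence (c) fails. ∎

## 4. Size of the Context Effect

By Theorem 3.1, $D_n(\alpha)>0$ exactly when $\alpha<-2/n$. Our main result determines how small the distance is for weak negative effects.

**Theorem 4.1 (Exact Exponents)** *As $\alpha\uparrow0$, uniformly in $n$,*
$$D_n(\alpha)\le e^{-(\pi-o(1))/|\alpha|}\qquad\text{and}\qquad T_n(\alpha)\ge e^{(2\pi-o(1))/|\alpha|}.$$
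*If in addition $n|\alpha|\to\infty$, then*
$$|\alpha|\log D_n(\alpha)\to-\pi\qquad\text{and}\qquad|\alpha|\log T_n(\alpha)\to2\pi.$$

Rejecting the standard multinomial logit model is much easier. Under that model, the purchase odds $(1-\phi_0(S))/\phi_0(S)$ are additive in $S$. Under (2) with $u_1=u_2=1$ and $\alpha<0$, the odds for $\{1,2\}$ exceed the sum of the two singleton odds by $2|\alpha|\log(3/2)+O(\alpha^2)$. Estimating these three probabilities from $O(\alpha^{-2})$ customers detects the difference. A highly significant estimate of $\alpha$ can therefore come with almost no evidence that utilities depend on the assortment.

In the rest of the paper, $-1/4\le\alpha<0$, and we write
$$L=1/|\alpha|,\qquad\rho=|\alpha|/t\le1/3.$$
Unless stated otherwise, asymptotic notation refers to $L\to\infty$.

The proof of Theorem 4.1 uses two lemmas, proved in Appendices A and B. The first represents $p$ as the Laplace transform of a signed density.

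**Lemma 4.2 (Signed Mixture)** *There is a continuous function $w:(0,\infty)\to\mathbb R$, depending on $\alpha$, with the following properties.*

(a) *$p(y)=\int_0^\infty e^{-xy}w(x)\,dx$ for $y\ge0$.*

(b) *$|w(x)|\le14\,x^\rho e^{-x\cos\pi\rho}$ for $x>0$.*

(c) *Uniformly for $e^{-12L}\le x\le3L$,*
$$w(x)=e^{-x+o(L)}\left(\frac1{\Gamma(2-x/L)}+o(1)\right).$$

The function $1/\Gamma(2-\xi)$ is positive on $[0,2)$ and negative on $(2,3)$. The density therefore changes sign near $2L$.

The second lemma collects standard properties of the Bessel function
$$K_{\mathrm i\sigma}(x)=\int_0^\infty e^{-x\cosh v}\cos(\sigma v)\,dv,\qquad x>0,\ \sigma\ge0.$$
Recall that $K_0$ is decreasing, that $K_0(x)\le\sqrt{\pi/(2x)}\,e^{-x}$, and that $K_0(x)=\log(1/x)+O(1)$ on $(0,1]$. For $y=\cosh v-1$ with $v>0$, define $s_\sigma(y)=\sin(\sigma v)/\sinh v$, and set $s_\sigma(0)=\sigma$.

**Lemma 4.3 (Bessel Estimates)** *For $x,\sigma>0$ and $y\ge0$, the following hold.*

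(a) *$|K_{\mathrm i\sigma}(x)|\le e^{-(\pi/2-\eta)\sigma}K_0(x\sin\eta)$ for $0<\eta\le\pi/2$.*

(b) *As $\sigma\to\infty$, $K_{\mathrm i\sigma}(x)\ge e^{-\pi\sigma/2-O(\sqrt\sigma)}$ uniformly for $\sigma<x\le\sigma+1$.*

(c) *We have*
$$e^{-x(1+y)}=\frac2{\pi x}\int_0^\infty\sigma K_{\mathrm i\sigma}(x)s_\sigma(y)\,d\sigma,\qquad \int_0^\infty e^{-x(1+y)}K_{\mathrm i\sigma}(x)\,dx=\frac{\pi s_\sigma(y)}{\sinh\pi\sigma}.$$

(d) *$|s_\sigma(y)|\le(1+\sigma)/(1+y)$ and $|s_\sigma(y)-s_\sigma(0)|\le(\sigma+\sigma^3)y$.*

## 5. Approximation by a Random Utility Model

Let $Z$ be a positive random variable, and let $E_1,E_2,\dots$ be independent unit exponential variables that are independent of $Z$. Consider the utilities
$$U_0=0,\qquad U_i=\mu_i+\log Z-\log E_i. \tag{6}$$
Here $Z$ describes a customer's general inclination to buy. The minimum of $E_i/u_i$ over $S$ is exponential with rate $u(S)$ and is independent of the index that attains it. The choice probabilities $\psi$ are therefore given by (2), with $p$ replaced by $\tilde p(y)=\mathbb Ee^{-yZ}$.

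**Theorem 5.1 (Uniform Approximation)** *Fix $0<c<\pi$. For every $\alpha<0$ sufficiently close to zero, there is a positive random variable $Z$, depending only on $c$ and $\alpha$, such that*
$$|\tilde p(y)-p(y)|\le e^{-cL}\,(1-p(y))\sqrt{p(y)}\qquad\text{for all }y\ge0. \tag{7}$$
*Consequently, for all $n$, $\boldsymbol\mu$, $S$, and $i\in S$, the model (6) satisfies*
$$\left|\frac{\psi_i(S)}{\phi_i(S)}-1\right|\le e^{-cL}\qquad\text{and}\qquad \mathrm{KL}\big(\psi(S)\,\|\,\phi(S)\big)\le e^{-2cL}.$$

In particular, the two models give the same expected revenue up to a factor $1\pm e^{-cL}$, for every assortment and all nonnegative prices.

Discarding the negative part of $w$ would lose mass $e^{-(2+o(1))L}$. To improve the exponent from $2$ to $\pi$, we remove the tail of $w$ and restore its low frequencies in the region where $w$ is positive.

*Proof:* Put $b=2c/\pi<2$ and choose $b'\in(b,2)$. Choose $\eta\in(0,\pi/2)$ so small that $\gamma=b'\sin\eta-b\eta>0$. Let
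$$\kappa=\sin\eta,\qquad\tau=bL,\qquad I=(b'L,\infty),\qquad x_0=e^{-12L},\qquad m(x)=e^xw(x).$$

**Step 1: Separating the frequencies.** Consider the Banach space of real functions that vanish outside $I$, with norm $\|f\|=\int_I|f(x)|e^{-\kappa x}dx$. Define
$$\hat f(\sigma)=\frac{2\sigma}\pi\int_If(x)K_{\mathrm i\sigma}(x)\frac{dx}x,\qquad (Pf)(x)=\frac1\pi\int_0^\tau\hat f(\sigma)\sinh(\pi\sigma)K_{\mathrm i\sigma}(x)\,d\sigma.$$
For large $L$, Lemma 4.3(a) gives
$$|\hat f(\sigma)|\le\sigma e^{-(\pi/2-\eta)\sigma}\|f\|. \tag{8}$$
Applying the same lemma with $1/\tau$ in place of $\eta$ then gives, for all $x>0$,
$$|Pf(x)|\le\tau^2e^{\eta\tau}K_0\Big(\frac x{2\tau}\Big)\|f\|\le e^{\eta bL+o(L)}\big(1+\log_+(1/x)\big)\|f\|. \tag{9}$$
These bounds justify Fubini's theorem in the two identities of Lemma 4.3(c). Subtracting the results yields
$$\int_0^\infty(f-Pf)(x)\,e^{-x(1+y)}dx=\int_\tau^\infty\hat f(\sigma)s_\sigma(y)\,d\sigma. \tag{10}$$

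**Step 2: Removing the tail.** By (9), the operator $f\mapsto\mathbb 1_IPf$ has norm at most $e^{-\gamma L+o(L)}$, which is below $1/2$ for large $L$. Lemma 4.2(b) gives $\|\mathbb 1_Im\|\le e^{-\kappa b'L+o(L)}$, because $\rho\to0$. A Neumann series therefore gives a function $f$ with
$$f-\mathbb 1_IPf=\mathbb 1_Im,\qquad\|f\|\le e^{-\kappa b'L+o(L)}. \tag{11}$$
For this function, (9) becomes
$$|Pf(x)|\le e^{-\gamma L+o(L)}\big(1+\log_+(1/x)\big). \tag{12}$$
Since $b'<2$, Lemma 4.2(c) shows that $m\ge e^{-o(L)}$ on $[x_0,b'L]$. Hence $m+Pf>0$ on that interval for large $L$. Define the nonnegative function
$$\tilde w(x)=e^{-x}(m+Pf)(x)\,\mathbb 1_{[x_0,b'L]}(x).$$

**Step 3: Bounding the error.** Equation (11) implies
$$e^x(w-\tilde w)=(f-Pf)+(m+Pf)\mathbb 1_{(0,x_0)}.$$
By (10) and Lemma 4.2(a), the error $\mathcal E(y)=p(y)-\int e^{-xy}\tilde w(x)\,dx$ is
$$\mathcal E(y)=\int_\tau^\infty\hat f(\sigma)s_\sigma(y)\,d\sigma+\int_0^{x_0}(m+Pf)(x)e^{-x(1+y)}dx.$$
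Equations (8), (11), and (12), together with Lemma 4.2(b), give
$$\int_\tau^\infty(1+\sigma)^3|\hat f(\sigma)|\,d\sigma\le e^{-(c+\gamma)L+o(L)},\qquad\int_0^{x_0}x^{-2/3}|m+Pf|\,dx\le e^{-4L+o(L)}.$$
Let $\varepsilon$ be the sum of these two integrals, so that $\varepsilon=o(e^{-cL})$. Apply Lemma 4.3(d) to the first term of $\mathcal E$. Apply $e^{-r}\le r^{-2/3}$ and $1-e^{-r}\le r$ to the second. We obtain
$$|\mathcal E(y)|\le\varepsilon(1+y)^{-2/3},\qquad|\mathcal E(y)-\mathcal E(0)|\le\varepsilon y.$$
Moreover, $1=p+yp^t\le(1+y)p^t$ and $t\ge3/4$, so $(1+y)^{-2/3}\le\sqrt p$.

**Step 4: Normalizing.** Let $Z$ have density $\tilde w/(1-\mathcal E(0))$. Using $1-p\le y$, we have for large $L$
$$|\tilde p-p|=\frac{|p\,\mathcal E(0)-\mathcal E(y)|}{1-\mathcal E(0)}\le4\varepsilon\min\{\sqrt p,\,y\}.$$
If $p\le1/2$, then $\sqrt p\le2(1-p)\sqrt p$. If $p>1/2$, then $y=(1-p)p^{-t}\le3(1-p)\sqrt p$. Since $12\varepsilon\le e^{-cL}$ for large $L$, this proves (7).

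Finally, $\psi_i(S)/\phi_i(S)=(1-\tilde p)/(1-p)$, evaluated at $u(S)$. The Kullback–Leibler divergence is at most the chi-squared divergence, which equals $(\tilde p-p)^2/(p(1-p))$ for nonempty $S$. Both remaining claims follow from (7). ∎

## 6. Tests That Attain the Exponent

We now show that the exponent in Theorem 5.1 is the best possible.

**Theorem 6.1 (Two Tests)** *Fix $c>\pi$ and put $\Delta=e^{-cL}$.*

(a) *Let $\alpha\uparrow0$ with $n|\alpha|\to\infty$, and give every product the weight $u_i=(nL)^{-1/2}$. Eventually, every random utility model satisfies $\max_S|\psi_0(S)-\phi_0(S)|\ge\Delta$, and a nonadaptive test with $\lceil12/\Delta^2\rceil$ customers detects the Context-MNL model.*

(b) *For $\alpha<0$ sufficiently close to zero and every $n\ge1+2/\Delta$, there are weights such that every random utility model satisfies $\max_{|S|=2}|\psi_0(S)-\phi_0(S)|\ge\Delta/2$. For these weights, a nonadaptive test that offers only pairs to $\lceil48/\Delta^2\rceil$ customers detects the Context-MNL model.*

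Both tests estimate a quantity that, under random utility, is essentially the expectation of a square. We first construct a function whose square has negative integral against $w$. For part (a), the construction must tolerate binomial noise, so we consider two families of random variables indexed by $x>0$.

- **Deterministic family:** $V_x=x$.
- **Binomial family:** $V_x=C^{-1}\,\mathrm{Bin}(n,1-e^{-Cx/n})$, where $C=\sqrt{n/L}\to\infty$.

**Lemma 6.2 (Small Noise)** *Fix $b>0$. Both families have the following properties.*

(a) *$\mathbb Ee^{sV_x}\le e^{(s+o(1))x}$, uniformly for $0\le s\le2$ and $x>0$.*

(b) *For some $\theta=o(1)$, we eventually have $\int_{|x-bL|\le\theta L}\Pr\{bL<V_x\le bL+2\}\,dx\ge1/2$.*

*Proof:* The deterministic case is immediate. In the binomial case, (a) follows from $\mathbb Ee^{sV_x}\le\exp\big(xC(e^{s/C}-1)\big)$.

For (b), let $CV_x$ count how many of $n$ independent exponential clocks of rate $C/n$ have rung by time $x$. For fixed $r>0$, the variable $V_{rL}$ has mean $rL(1+o(1))$, because $CL/n=1/C\to0$. Its variance is at most $rL/C$. By monotonicity, we can let $\theta\to0$ so slowly that, with probability tending to one, $V_x\in(bL,bL+2]$ only when $|x-bL|\le\theta L$.

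This range contains at least $2C-1$ states. Their holding times are independent exponential variables of rate at most $C$. The total time spent in the range is thus at least one with probability tending to one. Taking expectations proves (b). ∎

**Lemma 6.3 (A Square with Negative Integral)** *Fix $c>\pi$. There is a signed measure $\lambda$ on $(0,\infty)$ of total variation one, depending on $c$ and $L$, whose transform $F(x)=\int e^{-xy}\lambda(dy)$ eventually satisfies, for either family,*
$$\int_0^\infty\mathbb E\big[F(V_x)^2\big]\,w(x)\,dx\le-e^{-cL}.$$

*Proof:* Choose $2<b_1<b<b_2<3$ with $\pi b/2<c$. Choose $\eta\in(0,\pi/2)$ with $\gamma=b_2\sin\eta-b\eta>0$. Then choose $0<\delta<\min\{\gamma,1\}$ with $\pi b/2+3\delta<c$. Put $\sigma=bL/2$, $\ell=\lceil\delta L\rceil$, and
$$G(x)=(1-e^{-x/L})^{\ell+1}e^{x/2}K_{\mathrm i\sigma}(x/2),\qquad R(x)=(1-e^{-x/L})^{2\ell}.$$

**Step 1: $G$ is a Laplace transform.** Substituting $y=\sinh^2(v/2)$ in the definition of $K_{\mathrm i\sigma}$ gives
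$$e^{x/2}K_{\mathrm i\sigma}(x/2)=\int_0^\infty e^{-xy}h(y)\,dy,\qquad h(y)=\frac{\cos(\sigma v)}{\sqrt{y(1+y)}}.$$
We have $|h(y)|\le y^{-1/2}$ and $|h'(y)|\le(\sigma+1)/y^2$. Extend $h$ by zero to negative arguments. Splitting the integral at $y=2$ gives
$$\int_0^\infty|h(y)-h(y-1/L)|\,dy\le4\sqrt2+\frac{\sigma+1}L=O(1).$$
This accounts for one factor $1-e^{-x/L}$. Each further factor at most doubles the total variation. Hence $G$ is the Laplace transform of a signed measure $\lambda_0$ with total variation $\|\lambda_0\|=O(2^\ell)$.

**Step 2: Upper bounds on $G$.** For any $\eta'\in(0,\pi/2]$, Lemma 4.3(a), the bound on $K_0$, and $(1-e^{-x/L})^2\le x/L$ give
$$G(x)^2\le\frac\pi{L\sin\eta'}\,e^{-\pi\sigma+2\eta'\sigma+(1-\sin\eta')x}R(x).$$
Take $\eta'=1/\sigma$ and $\eta'=\eta$ in turn. For a constant $A$ and all $x\ge0$,
$$G(x)^2\le Ae^{-\pi\sigma+x}R(x),\qquad G(x)^2\le Ae^{-\pi\sigma+\eta bL+(1-\sin\eta)x}. \tag{13}$$

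**Step 3: The integral.** We split $\int\mathbb E[G(V_x)^2]w(x)\,dx$ into three parts.

First consider $x\le b_1L$. The function $\log R$ is concave, and its slope at $b_1L$ is $s_1=2\ell/(L(e^{b_1}-1))\in(0,1)$. Thus $R(v)\le R(b_1L)e^{s_1(v-b_1L)}$ for all $v\ge0$. The first bound in (13) and Lemma 6.2(a) give
$$\mathbb E[G(V_x)^2]\le e^{-\pi\sigma+x+o(L)}R(b_1L).$$
By Lemma 4.2(b), this part contributes at most $e^{-\pi\sigma+o(L)}R(b_1L)$.

Next consider $x\ge b_2L$. By the second bound in (13), Lemma 6.2(a), and Lemma 4.2(b), this part contributes at most $e^{-\pi\sigma-\gamma L+o(L)}$.

On the remaining interval $[b_1L,b_2L]$, Lemma 4.2(c) gives $w(x)\le-e^{-x-o(L)}$. For $bL<v\le bL+2$, Lemma 4.3(b) gives $G(v)^2\ge e^{bL-\pi\sigma-o(L)}R(bL)$. By Lemma 6.2(b), this part contributes at most
$$-e^{-\pi\sigma-o(L)}R(bL).$$

The negative part dominates. Indeed, $R(b_1L)/R(bL)$ is exponentially small in $L$. Also, $R(bL)\ge e^{-\ell}$ and $\delta<\gamma$. The whole integral is therefore at most $-e^{-\pi\sigma-\delta L-o(L)}$.

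Set $\lambda=\lambda_0/\|\lambda_0\|$. This divides the integral by $\|\lambda_0\|^2=O(4^\ell)$. Since $1+\log4<3$ and $\pi b/2+3\delta<c$, the result follows. ∎

*Proof of Theorem 6.1:* Write $d\lambda=\chi\,d|\lambda|$, where $\chi$ takes the values $\pm1$.

For (a), note that every weight equals $C/n$. For each customer, draw $Y$ and $Y'$ independently from $|\lambda|$. Offer each product independently with probability $1-e^{-(Y+Y')/C}$, and record the score
$$\chi(Y)\chi(Y')\,\mathbb 1\{\text{no purchase}\}.$$

Under a random utility model, let $J$ be the number of products that the customer prefers to the no-purchase option. Given $J$, $Y$, and $Y'$, she makes no purchase with probability $e^{-(Y+Y')J/C}$. The mean score is therefore $\mathbb E[F(J/C)^2]\ge0$.

Under the Context-MNL model, $\phi_0(S)=\int e^{-|S|Cx/n}w(x)\,dx$. The factor $e^{-|S|Cx/n}$ is the no-purchase probability of a customer who finds each product acceptable independently with probability $1-e^{-Cx/n}$. For that customer, $J/C$ is distributed as the binomial $V_x$. By linearity and Lemma 6.3, the mean score is
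$$\int\mathbb E[F(V_x)^2]w(x)\,dx\le-\Delta.$$

The two means differ by at most $\max_S|\psi_0(S)-\phi_0(S)|$, which proves the distance bound. The test rejects when the average score is below $-\Delta/2$. By Chebyshev's inequality, each error probability is at most $4/(T\Delta^2)\le1/3$.

For (b), draw $u_1,\dots,u_n$ independently from $|\lambda|$ and put $\chi_i=\chi(u_i)$. By Lemma 4.2(a) and the deterministic case of Lemma 6.3,
$$\mathbb E\Big[\frac1{n(n-1)}\sum_{i\ne j}\chi_i\chi_j\,p(u_i+u_j)\Big]=\int F(x)^2w(x)\,dx\le-\Delta.$$
Fix a realization for which the bracketed average is at most $-\Delta$. Under any random utility model, (4) gives
$$\frac1{n(n-1)}\sum_{i\ne j}\chi_i\chi_j\,\psi_0(\{i,j\})=\frac{\mathbb E\big(\sum_i\chi_iB_i\big)^2-\sum_i\mathbb EB_i}{n(n-1)}\ge-\frac1{n-1}\ge-\frac\Delta2.$$
This proves the distance bound. The test offers a uniformly random pair $\{i,j\}$ and records $\chi_i\chi_j\mathbb 1\{\text{no purchase}\}$. It rejects when the average score is below $-3\Delta/4$. Chebyshev's inequality again bounds both error probabilities by $1/3$. ∎

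*Proof of Theorem 4.1:* Fix $0<c<\pi$. For large $L$, Theorem 5.1 gives $D_n(\alpha)\le e^{-cL}$ for all $n$.

Now run any test under (6) and under the Context-MNL model. By the chain rule, the divergence between the two distributions of its history is at most $Te^{-2cL}$. If the test detects the model, Pinsker's inequality gives $1/3\le\sqrt{Te^{-2cL}/2}$. Hence $T_n(\alpha)\ge\frac29e^{2cL}$. Letting $c\uparrow\pi$ proves the uniform bounds.

When $n|\alpha|\to\infty$, Theorem 6.1(a) with $c\downarrow\pi$ gives the reverse bounds. ∎

Because $Z$ does not depend on $\boldsymbol\mu$, the same argument shows that changing prices adaptively cannot distinguish (6) from the Context-MNL model with fewer than $\frac29e^{2cL}$ customers.

## 7. Conclusion

The Context-MNL model can violate random utility exactly when $\alpha<-2/n$. For weak negative effects and catalogs much larger than this threshold, the largest violation is $\exp(-(\pi+o(1))/|\alpha|)$, and detecting it takes $\exp((2\pi+o(1))/|\alpha|)$ customers. These results do not diminish the model's value for prediction. They show that when $\alpha$ is nonnegative or only slightly negative, a population with fixed preferences explains its improved fit equally well, or almost so.

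The threshold is exact for every $\alpha$ and $n$, but the exponents are asymptotic, and we do not give numerical bounds for a particular $\alpha$. Such bounds would be useful in applications. It also remains open to determine the exponent when $n|\alpha|$ tends to a finite limit greater than two.

## Appendix A: Proof of Lemma 4.2

Let $\mathcal H$ be the contour that runs from $-\infty$ to $-1$ below the negative real axis, goes counterclockwise around the unit circle, and returns above the axis. Hankel's formula states that $\frac1{2\pi\mathrm i}\int_{\mathcal H}e^\zeta\zeta^{-s}d\zeta=1/\Gamma(s)$ for all complex $s$. Noting that $1/t=1+\rho$, define
$$w(x)=\frac{x^\rho}t\cdot\frac1{2\pi\mathrm i}\int_{\mathcal H}\exp\big(\zeta-x^{1/t}\zeta^{-\rho}\big)\,\zeta^{-2-\rho}\,d\zeta.$$
The contour integral represents a Wright function, and $w$ is real by symmetry.

For (b), let $\zeta\in\mathcal H$ and $r=|\zeta|\ge1$. Then
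$$\operatorname{Re}\zeta\le2-r,\qquad\operatorname{Re}\big(x^{1/t}\zeta^{-\rho}\big)\ge x(x/r)^\rho\cos\pi\rho.$$
Considering $r\ge x$ and $r<x$ separately shows that the exponent has real part at most $2-x\cos\pi\rho$. Since $\int_{\mathcal H}|\zeta|^{-2-\rho}|d\zeta|\le2\pi+2$ and $t\ge3/4$, part (b) follows.

For (a), substitute $z=x^{1/t}$. Because $\operatorname{Re}\zeta^{-\rho}\ge|\zeta|^{-\rho}/2$, Fubini's theorem applies and gives
$$\int_0^\infty x^kw(x)\,dx=\frac{\Gamma(1+tk)}{2\pi\mathrm i}\int_{\mathcal H}e^\zeta\zeta^{|\alpha|k-2}d\zeta=\frac{\Gamma(1+tk)}{\Gamma(2+\alpha k)}.$$
By (b), the Laplace transform of $w$ is analytic for $\operatorname{Re}y>-1/2$. By (3), it has the same Taylor series at zero as $p$. The two functions therefore agree on $[0,\infty)$.

For (c), write $w(x)=t^{-1}x^\rho e^{-z}\Phi_\rho(\rho z)$, where $z=x^{1+\rho}$ and
$$\Phi_\rho(\xi)=\frac1{2\pi\mathrm i}\int_{\mathcal H}\exp\Big(\zeta+\xi\,\frac{1-\zeta^{-\rho}}\rho\Big)\zeta^{-2-\rho}d\zeta.$$
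On $\mathcal H$, we have $\operatorname{Re}\log\zeta\ge0$, so $|(1-\zeta^{-\rho})/\rho|\le|\log\zeta|$. The quotient tends to $\log\zeta$ as $\rho\to0$. Dominated convergence and Hankel's formula give $\Phi_\rho(\xi)\to1/\Gamma(2-\xi)$, uniformly on bounded sets.

For $1\le x\le3L$, we have $x^\rho\to1$ uniformly. For $x\le1$, we have $|z-x|\le1$. Thus $z=x+o(L)$ and $\rho z=x/L+o(1)$, uniformly on $(0,3L]$. Finally, $x\ge e^{-12L}$ implies $x^\rho\ge e^{-16}$, so $t^{-1}x^\rho=e^{o(L)}$ on the stated range. ∎

## Appendix B: Proof of Lemma 4.3

Write $K_{\mathrm i\sigma}(x)=\frac12\int_{\mathbb R}e^{-x\cosh v+\mathrm i\sigma v}dv$. Shifting the contour to $\operatorname{Im}v=\pi/2-\eta$ and taking absolute values proves (a).

For (b), we use the steepest descent path (Temme 1994). For $x>\sigma$, it is $v=r+\mathrm i\vartheta(r)$, where $\sin\vartheta=\sigma r/(x\sinh r)$ and $0<\vartheta<\pi/2$. The exponent is real on this path, and $\vartheta$ is even. Hence
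$$K_{\mathrm i\sigma}(x)=\int_0^\infty\exp\big(-x\cosh r\cos\vartheta-\sigma\vartheta\big)\,dr.$$
If $x\le\sigma+1$ and $r\le\sigma^{-1/2}$, then $\sin\vartheta=1-O(1/\sigma)$, so $\cos\vartheta=O(\sigma^{-1/2})$. Restricting the positive integrand to this range proves (b).

For (c), Fourier inversion gives
$$e^{-x\cosh v}=\frac2\pi\int_0^\infty K_{\mathrm i\sigma}(x)\cos(\sigma v)\,d\sigma.$$
Differentiating in $v$, which (a) permits, proves the first identity. By Fubini's theorem, the left side of the second identity is
$$\int_0^\infty\frac{\cos(\sigma r)}{\cosh r+\cosh v}\,dr=\frac{\pi\sin(\sigma v)}{\sinh v\,\sinh\pi\sigma},$$
a standard integral (Gradshteyn and Ryzhik 2007, formula 3.983.1). The case $y=0$ follows by continuity.

For (d), we have $|s_\sigma|\le\sigma$ and $|s_\sigma|\sinh v\le1$. The first bound follows from $1+y=\cosh v\le1+\sinh v$. For the second,
$$|s_\sigma(y)-\sigma|\le\frac{\sigma^3v^2}6+\sigma\Big(1-\frac v{\sinh v}\Big)\le(\sigma^3+\sigma)y,$$
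because $v^2/2\le y$ and $v/\sinh v\ge1/\cosh v$. ∎
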